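# A Short Proof of the ε-Approximation Scheme for Minimum Variance Combinatorial Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Katoh proved that minimizing the variance of the costs in a feasible subset admits a fully polynomial time approximation scheme, provided that all feasible subsets have the same size and the minimum cost problem is solvable in polynomial time. We give a short, self-contained proof under the same assumptions, with a smaller running time. The scheme cuts each gap between consecutive costs into $\lceil 1/\epsilon\rceil$ equal parts and solves one minimum cost problem at each division point. Its analysis uses one identity twice.

## 1. Introduction

Katoh [3] studied how to choose a feasible subset whose costs are as uniform as possible, in the sense of variance. The data are a finite set $E$, a nonempty family $F$ of *feasible subsets* of $E$, and integer costs $c_j$, $j\in E$. For $S\in F$, write

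$$\mu(S)=\frac1{|S|}\sum_{j\in S}c_j,\qquad var(S)=\frac1{|S|}\sum_{j\in S}\bigl(c_j-\mu(S)\bigr)^2 .$$

The *minimum variance problem* is

$$P:\ \underset{S\in F}{\text{minimize}}\ var(S). \tag{1}$$

The assumptions of [3] are as follows.

**(A1)** All members of $F$ have the same size $p\ge2$.

**(A2)** $F$ is given by a polynomial time test of whether a subset of $E$ contains a member of $F$.

**(A3)** Given $E'\subseteq E$ and real numbers $c'_j$, a feasible $S\subseteq E'$ minimizing $\sum_{j\in S}c'_j$ can be found, or shown not to exist, in time $\tau(|E|)$, which is polynomial in $|E|$.

We need only (A1) and the case $E'=E$ of (A3). As in [3], arithmetic operations take unit time, and the $O(|E|)$ time for setting up the numbers $c'_j$ is counted in $\tau(|E|)$.

Let $S^*$ be optimal to $P$. A set $S\in F$ is an *$\epsilon$-approximate solution* if $var(S)\le(1+\epsilon)\,var(S^*)$. A *fully polynomial time approximation scheme* (FPAS) finds one for any $\epsilon>0$, in time polynomial in the input size and $1/\epsilon$. The main result of [3], Theorem 6.1, is that $P$ has an FPAS under (A1)–(A3). The time bound stated there contains the term $p^2|E|\tau(|E|)$ for every $\epsilon$, and also the term $p^3|E|\tau(|E|)/\epsilon$ when $\epsilon<4p^2$.

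Our purpose is to give a short proof of this theorem, with the running time

$$O\bigl(\lceil1/\epsilon\rceil\,|E|\,\tau(|E|)\bigr). \tag{2}$$

Since $\lceil1/\epsilon\rceil$ is $1$ for $\epsilon\ge1$ and at most $2/\epsilon$ otherwise, (2) lies within the bound of [3] for every $\epsilon$.

The proof in [3] estimates the optimum by solving an auxiliary balanced optimization problem, rounds the costs accordingly, splits the rounded problem into subproblems, and traces all breakpoints of a parametric problem for each of them. We keep only the parametric problem, and solve it at values fixed in advance. The use of selected parameter values goes back at least to Katoh and Ibaraki [6]. Katoh returned to minimum variance problems in [4, 5]. We have not had access to the full texts of those two papers, and our comparisons of running time refer to [3].

Replacing the unknown mean by a trial point is standard in variance-based clustering (see Inaba, Katoh and Imai [2]), and the arguments closest to ours come from that field. Matoušek [9] uses a hierarchy of grids to construct *approximate centroid sets*, which approximate the mean of a cluster to within a small multiple of its standard deviation. Kel'manov and Romanchenko consider the choice of any $p$ points of minimum variance from a Euclidean point set. They obtain a 2-approximation by trying each input point as the center [7]. In fixed dimension they obtain an FPAS by surrounding each input point with a grid whose extent and mesh come from a preliminary solution [8]. These methods can be adapted to $P$, and we claim no novelty for the use of trial points.

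The simplification offered here is that, on the line, neither a hierarchy of grids nor a preliminary estimate of the optimum is needed. A mean lying deep inside a wide gap between costs forces a large variance, so wide gaps may be searched coarsely and the same number of points suffices for every gap. The elementary inequality expressing this, (6) below, comes from the same computation as the Bhatia–Davis upper bound on the variance [1], with the sign reversed.

Section 2 relates $P$ to a minimum cost problem depending on a trial point, and Section 3 chooses the trial points. Section 4 states the scheme and completes the proof. Section 5, which that proof does not need, replaces $1/\epsilon$ by $1/\sqrt\epsilon$ in (2).

## 2. Relationship between $P$ and $R(x)$

For a real number $x$, let $S(x)$ denote any optimal solution of

$$R(x):\ \underset{S\in F}{\text{minimize}}\ \sum_{j\in S}(c_j-x)^2 . \tag{3}$$

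By (A3), $S(x)$ can be found in time $\tau(|E|)$. Up to the additive constant $px^2$, this is the parametric problem $P(\lambda)$ of [3] with $\lambda=2x$.

For every $S\in F$ and all real $x,y$, we have

$$\frac1p\sum_{j\in S}(c_j-x)(c_j-y)=var(S)+\bigl(\mu(S)-x\bigr)\bigl(\mu(S)-y\bigr). \tag{4}$$

To see this, write $c_j=(c_j-\mu(S))+\mu(S)$ in both factors and expand. The cross terms vanish because $\sum_{j\in S}(c_j-\mu(S))=0$.

**Lemma 2.1** For every $S\in F$ and every real $x$,

$$var(S(x))\le var(S)+\bigl(\mu(S)-x\bigr)^2. \tag{5}$$

**Proof.** By (4) with $y=x$, the right-hand side of (5) is $1/p$ times the objective value of $S$ in $R(x)$. It is therefore smallest at $S=S(x)$, where it is at least $var(S(x))$. □

## 3. A Set of Trial Points

Let $v_1<\dots<v_m$ be the distinct values among the costs, and let $k$ be a positive integer. Let $X_k$ consist of $v_1,\dots,v_m$ and the points that cut each interval $[v_l,v_{l+1}]$ into $k$ equal parts. Then $|X_k|=(m-1)k+1$.

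**Lemma 3.1** For every $S\in F$, there is $x\in X_k$ with $\bigl(\mu(S)-x\bigr)^2\le var(S)/k$.

**Proof.** Put $\mu=\mu(S)$. If $m=1$, take $x=v_1=\mu$. Otherwise choose consecutive values $a=v_l$ and $b=v_{l+1}$ with $a\le\mu\le b$. No cost lies strictly between $a$ and $b$, so $(c_j-a)(c_j-b)\ge0$ for all $j$. Hence (4), applied to the pair $a,b$, gives

$$var(S)\ge(\mu-a)(b-\mu). \tag{6}$$

Let $x$ be a point of $X_k$ nearest to $\mu$, and put $\delta=|\mu-x|$, so that $\delta\le(b-a)/(2k)$. Both factors in (6) are at least $\delta$, because $a,b\in X_k$. The larger factor is at least $(b-a)/2\ge k\delta$. Thus $var(S)\ge k\delta^2$. □

## 4. The FPAS and Its Running Time

**Procedure GRID**

**Input:** An instance of $P$ and a number $\epsilon>0$.

**Output:** An $\epsilon$-approximate solution of $P$.

**Step 1.** Put $k=\lceil1/\epsilon\rceil$, sort the costs, and form $X_k$.

**Step 2.** Compute $S(x)$ for every $x\in X_k$, and return one of these sets with the smallest variance.

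**Theorem 4.1** Under (A1) and (A3), Procedure GRID is an FPAS for $P$. It solves $(m-1)\lceil1/\epsilon\rceil+1$ minimum cost problems and runs in $O(\lceil1/\epsilon\rceil\,|E|\,\tau(|E|))$ time.

**Proof.** Let $x\in X_k$ be the point given by Lemma 3.1 for $S=S^*$. By Lemma 2.1,

$$var(S(x))\le var(S^*)+\bigl(\mu(S^*)-x\bigr)^2\le\Bigl(1+\frac1k\Bigr)var(S^*)\le(1+\epsilon)\,var(S^*),$$

and the returned set is at least as good as $S(x)$.

Sorting takes $O(|E|\log|E|)$ time. Each of the $(m-1)k+1\le k|E|$ trial points takes $O(\tau(|E|)+p)$ time, including the evaluation of the variance. Since $p\le|E|=O(\tau(|E|))$, the total is (2). □

The numbers involved have polynomial length. Indeed, $kx$ is an integer for $x\in X_k$, so $R(x)$ can be posed with the integer costs $(kc_j-kx)^2\le k^2(v_m-v_1)^2$. Variances can be compared through the integers $p^2\,var(S)$.

## 5. Reducing the Number of Trial Points

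The lower bound (6) is largest in the middle of a gap, so fewer points are needed there. For each pair of consecutive values $a=v_l$, $b=v_{l+1}$, put $h=(b-a)/(2k^2)$ and take the points

$$a+hi^2,\quad b-hi^2\qquad(i=0,1,\dots,k).$$

Let $Y_k$ consist of all these points and $v_1$. Then $|Y_k|=2(m-1)k+1$.

**Lemma 5.1** For every $S\in F$, there is $x\in Y_k$ with $\bigl(\mu(S)-x\bigr)^2\le4\,var(S)/k^2$.

**Proof.** The case $m=1$ is again trivial. Otherwise take $\mu,a,b$ as in the proof of Lemma 3.1. By symmetry we may assume $\mu\le(a+b)/2$. Then $\mu=a+hs^2$ for some real $s\in[0,k]$, and $b-\mu\ge hk^2$. Hence (6) gives $var(S)\ge h^2s^2k^2$. The point $x=a+h\lfloor s\rfloor^2\in Y_k$ satisfies

$$0\le\mu-x=h(s-\lfloor s\rfloor)(s+\lfloor s\rfloor)\le2hs,$$

and the lemma follows. □

**Theorem 5.1** Under (A1) and (A3), Procedure GRID with $k=\lceil2/\sqrt\epsilon\,\rceil$ and with $Y_k$ in place of $X_k$ is an FPAS for $P$. It runs in $O(\lceil1/\sqrt\epsilon\,\rceil\,|E|\,\tau(|E|))$ time.

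**Proof.** Repeat the proof of Theorem 4.1, using Lemma 5.1 and $4/k^2\le\epsilon$. Here $k$ is the least positive integer with $k^2\epsilon\ge4$, so it can be found in $O(k)$ steps. The numbers again have polynomial length, since $2k^2x$ is an integer for $x\in Y_k$. □

## 6. Conclusion

We derived the main theorem of [3] from identity (4). With $x=y$, the identity bounds the loss caused by an inexact mean. With $x,y$ consecutive costs, it shows that this loss is a small fraction of the optimum.

The costs in $R(x)$ are nonnegative, so an approximate subroutine can also be used. If $R(x)$ is solved only to within a factor $\alpha$, the right-hand side of (5) is multiplied by $\alpha$, and Procedure GRID has ratio $\alpha(1+\epsilon)$. Punnen and Aneja [10] obtained an analogous transfer of approximation guarantees for the absolute deviation from the median.

Our argument does not address the complexity of solving $P$ exactly under (A1)–(A3), a question raised in [3].
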